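# On the expressive power of multiple heads in CHR with a propagation history

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Handling Rules (CHR) is a rule-based language in which the head of a rule may contain several atoms. Di Giusto, Gabbrielli and Meo proved that, with respect to encodings which are compositional on goals and preserve qualified answers, each additional head increases the expressive power. In their semantics a propagation rule can fire repeatedly on the same atoms. They remarked that their results persist under the standard semantics, where a history lets it fire only once. We study what multiple heads contribute under the latter semantics.

We first consider propositional programs which terminate on all inputs, numbers being represented by multiplicities of atoms. We prove that they compute exactly the piecewise polynomial functions, where the pieces are defined by polynomial inequalities and congruences. Two heads suffice. With single-headed propagation rules and arbitrary simplification rules one obtains exactly the semilinear functions.

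We then consider programs over the equality theory of finite terms, with a fixed finite set of source predicates. Contrary to the remark, all of them can be encoded with two heads, compositionally on goals and preserving qualified answers. The encoding adds infinite computations. If an encoding may add neither infinite nor failed computations, then the hierarchy is strict.

## 1. Introduction

A CHR program [Frühwirth 1998] rewrites a multiset of atoms by means of two kinds of rules. A simplification rule replaces the atoms which match its head, while a propagation rule keeps them and adds new ones. To prevent a propagation rule from firing forever, the standard semantics [Abdennadher 1997; Duck et al. 2004] records its applications in a *history* and allows only one application to each tuple of atoms.

Di Giusto, Gabbrielli and Meo [2012] compared the languages CHR$_n$, whose rules have at most $n$ atoms in the head. Among other results, they showed that CHR$_{n+1}$ has no acceptable encoding for qualified answers into CHR$_n$. They used the semantics without history, and stated in their Section 2.3 that the results carry over, on the ground that the number of applications of propagation rules is immaterial.

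That number is, however, a resource which depends on the heads. Given $x$ copies of $a$ and $y$ copies of $b$, the rule $a,b\Rightarrow c$ produces exactly $xy$ copies of $c$ in every complete computation. No chemical reaction network, that is, no propositional program made of simplification rules, can multiply in this sense [Chen et al. 2014]. So we ask: *what exactly do multiple heads add when propagation rules fire only once?*

Our main result answers this question for terminating propositional programs, which have no variables, terms or built-ins, so that the heads are the only source of power. The functions they compute are precisely those given by finitely many polynomials on pieces defined by polynomial inequalities and congruences. Thus such a program can test whether $x^3+y^3=z^3+1$, but it cannot test whether $x$ is a square or a prime, however many heads it uses. The difficult half is the upper bound. It follows from a selection theorem which does not assume confluence: if a propositional program terminates on all inputs, then one of its answers can be chosen as a piecewise polynomial function of the input.

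We then return to programs with variables and equations. Here the history makes the hierarchy of Di Giusto et al. collapse to CHR$_2$, so their remark fails for that result. The reason is that, by counting the applications of two-headed propagation rules, a program can certify that no rule with more heads is applicable. We also show how to recover the hierarchy: it is strict for encodings which introduce neither divergence nor failure.

Section 2 fixes the language. Section 3 constructs programs for the piecewise polynomial functions, and Section 4 proves the matching upper bound. Section 5 deals with encodings, and Section 6 discusses related work.

## 2. Preliminaries

### 2.1 Syntax

Constraints are either *built-in*, with a meaning given by a theory CT, or *user-defined*. We call the latter *atoms*. A *simplification* rule has the form $H\Leftrightarrow C\mid B$ and a *propagation* rule has the form $H\Rightarrow C\mid B$. The head $H$ is a non-empty sequence of atoms, the guard $C$ is a built-in constraint (omitted when true), and the body $B$ is a multiset of constraints.

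A *program* is a finite set of rules and a *goal* is a multiset of constraints. We write $a^x$ for $x$ copies of $a$. A program is in CHR$_n$ if its heads have at most $n$ atoms. It is *propositional* if all its atoms are nullary and it has no guards or built-ins.

### 2.2 Operational semantics

We use the theoretical semantics $\omega_t$ [Duck et al. 2004]. A configuration $\langle G,K,d,T\rangle$ consists of a goal $G$, a *store* $K$ of atoms with distinct identifiers, a built-in constraint $d$ and a history $T$. Initially $K$ and $T$ are empty and $d$ is true.

A *match* of a renamed rule with head $H$ and guard $C$ is a tuple $H'$ of distinct members of $K$ such that $CT\models d\to\exists_{Fv(H)}(H=H'\wedge C)$. There are four transitions.

- **Solve** moves a built-in from $G$ to $d$.
- **Introduce** moves an atom from $G$ to $K$, with a fresh identifier.
- **Simplify** takes a match $H'$ of a simplification rule, removes it from $K$, and adds the body to $G$ and $H=H'$ to $d$.
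- **Propagate** takes a match $H'$ of a propagation rule $r$ with $(r,H')\notin T$. It adds the body to $G$, $H=H'$ to $d$, and $(r,H')$ to $T$.

A configuration with inconsistent $d$ is *failed* and has no transitions. A non-failed configuration with no transitions is *final*. The set $\mathcal{QA}_P(G)$ of *qualified answers* consists of the formulas $\exists_{-Fv(G)}(K\wedge d)$ for the final configurations reachable from $G$. Multiplicities of atoms in an answer are significant.

We shall use the fact that a computation remains possible when further atoms are present, provided that the history on the original atoms is unchanged.

## 3. On the functions computed by propositional CHR

For $x\in\mathbb N^k$ let $G_x$ be the goal $start, in_1^{x_1},\dots,in_k^{x_k}$.

**Definition 3.1.** A propositional program is *terminating* if no goal $G_x$ has an infinite computation. It *computes* $f:\mathbb N^k\to\mathbb N$ if it is terminating and, for all $x$, every qualified answer of $G_x$ contains exactly $f(x)$ copies of the atom $out$.

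**Definition 3.2.** A *region* is a subset of $\mathbb N^k$ defined by a Boolean combination of conditions $p(x)\ge0$ and $p(x)\equiv0\pmod m$, with $p\in\mathbb Z[x]$. A function $f:\mathbb N^k\to\mathbb Z$ is *piecewise polynomial* if $\mathbb N^k$ can be partitioned into finitely many regions, on each of which $f$ agrees with a rational polynomial. If all the polynomials involved have degree at most one, we speak of *linear regions* and *semilinear* functions.

The semilinear functions are those definable in Presburger arithmetic (see [Chen et al. 2014]).

By refining partitions and clearing denominators one obtains the following closure properties. If $f$ is piecewise polynomial, then $f\ge0$ and $f\equiv0\pmod m$ define regions. Piecewise polynomial functions are closed under definition by cases over regions, under substitution into semilinear functions, and under substitution into rational polynomials whenever the result is integer-valued. The same holds in the linear case, for polynomials of degree at most one.

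**Theorem 3.3.** *Every piecewise polynomial $f:\mathbb N^k\to\mathbb N$ is computed by a propositional CHR$_2$ program. If $f$ is semilinear, no propagation rule is needed.*

*Proof.* An *expression* is built from $0,1,x_1,\dots,x_k$ with $+$, $\times$, $\min$ and $\lfloor\cdot/m\rfloor$, where $m\ge2$. Differences of two expressions are closed under $+$, $-$ and $\times$. They are also closed under minimum, maximum and division, since

$$\min(a-b,c-d)=\min(a+d,c+b)-(b+d),\qquad \Big\lfloor\frac{a-b}m\Big\rfloor=\Big\lfloor\frac{a+(m-1)b}m\Big\rfloor-b .$$

The characteristic function of $p\ge0$ is $\max(0,\min(1,p+1))$. The condition $p\equiv0\pmod m$ is equivalent to $m\lfloor p/m\rfloor-p\ge0$. Boolean operations are given by $\min$ and $1-\chi$.

Hence for the $j$-th piece of $f$ there are expressions $a_j,b_j,c_j,d_j$ such that $a_j-b_j$ is the characteristic function of the piece and $f=c_j-d_j$ on it. In the semilinear case $\times$ does not occur, since multiplication by a constant is repeated addition.

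Take a distinct predicate for each node of the syntax trees of these expressions. One rule rewrites $in_i$ into all the leaves labelled $x_i$. Another rewrites $start$ into all the leaves labelled $1$ and one atom $\mathit{off}_j$ for each $j$. For an inner node $u$ we use the following rules.

| Node $u$ | Rules |
|---|---|
| $v+w$ | $v\Leftrightarrow u$ and $w\Leftrightarrow u$ |
| $\min(v,w)$ | $v,w\Leftrightarrow u$ |
| $v\times w$ | $v,w\Rightarrow u$ |
| $\lfloor v/m\rfloor$ | for $1\le i\le l<m$: $\;v_i,v_l\Leftrightarrow v_{i+l}$ if $i+l<m$, and $v_i,v_l\Leftrightarrow u,v_{i+l-m}$ otherwise |

Here $v_1$ is $v$, $v_0$ is the empty multiset, and $v_2,\dots,v_{m-1}$ are fresh.

By induction from the leaves, the rules of a node fire finitely often and produce at most as many copies of it as its value. In a computation which reaches a final configuration they produce exactly that many. For division, note that each application reduces the number of atoms $v_i$, and that at most one of them remains.

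Denoting the roots by $a_j,b_j,c_j,d_j$, add the rule $out,anti\Leftrightarrow true$ and

$$\begin{array}{ll}
\mathit{off}_j,a_j\Leftrightarrow on_j & on_j,b_j\Leftrightarrow \mathit{off}_j\\
on_j,c_j\Leftrightarrow on_j,c'_j,out\qquad & \mathit{off}_j,c'_j\Leftrightarrow \mathit{off}_j,c_j,anti\\
on_j,d_j\Leftrightarrow on_j,d'_j,anti & \mathit{off}_j,d'_j\Leftrightarrow \mathit{off}_j,d_j,out .
\end{array}$$

Each switch between $on_j$ and $\mathit{off}_j$ consumes an $a_j$ or a $b_j$. While no switch occurs, the other four rules fire finitely often. So the program terminates.

Consider a final configuration. If it contains $\mathit{off}_j$, then all copies of $a_j$ and equally many of $b_j$ have been consumed, so $x$ is outside the $j$-th piece. If it contains $on_j$, then all copies of $b_j$ and one more of $a_j$ have been consumed, so $x$ is inside. In the first case there is no $c'_j$ or $d'_j$, and in the second there are $c_j(x)$ and $d_j(x)$ of them. The invariant $\#out-\#anti=\sum_j(\#c'_j-\#d'_j)$ gives $\#out-\#anti=f(x)\ge0$. Since $out$ and $anti$ are not both present, $\#out=f(x)$. ∎

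## 4. Bounding the power of terminating programs

We now prove the converse. We describe some of the computations by a counter system, prove a lemma on how to exhaust counters, and use it to construct a piecewise polynomial answer.

### 4.1 A counter system

Fix a propositional program $P$ with at most $\eta\ge1$ atoms in each head. Let $A$ be the set of predicates of $P$ and of the goals $G_x$. We identify multisets with vectors in $\mathbb N^A$, and write $s^{\underline j}=s(s-1)\cdots(s-j+1)$. A rule $r$ with head $H_r$ and body $B_r$ has

$$N_r(s)=\prod_{b\in A}s_b^{\underline{H_r(b)}}$$

matches in the store $s$.

A *state* is a pair $z=(g,s)\in\mathbb N^A\times\mathbb N^A$. It represents a configuration with goal $g$ and store $s$ in which every match of a propagation rule is in the history. The entries of $s$ are called *store coordinates*. There are two kinds of *moves*.

- For a simplification rule $r$: if $s\ge H_r$, go to $(g+B_r,\ s-H_r)$.
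- For $a\in A$ with unit vector $e_a$: if $g_a\ge1$, go to
$$\Big(g-e_a+\sum_{r\text{ propagation}}\big(N_r(s+e_a)-N_r(s)\big)B_r,\ \ s+e_a\Big).$$

The second move introduces $a$ and at once fires all the new matches. Hence every execution of moves is realized by a computation with at least as many steps. A state is *dead* if it enables no move. A dead state represents a final configuration.

A move $t$ is enabled when $z\ge u_t$, for a constant non-zero vector $u_t$, and it leads to $z-u_t+q_t(z)$. Since $(s+1)^{\underline j}-s^{\underline j}=j\,s^{\underline{j-1}}$, we have:

(∗) Each component of $q_t$ is a sum of products of factors $s_b^{\underline j}$, with $1\le j\le\eta$, where a product may be empty. The components for store coordinates are constant.

In particular $q_t$ is non-negative and monotone.

**Lemma 4.1.** *For every finite sequence $\sigma$ of moves there is a tuple $\Phi_\sigma$ of rational polynomials such that $\sigma^n$, whenever it is executable from $z$, leads to $\Phi_\sigma(z,n)$. If all propagation rules are single-headed, $\Phi_\sigma$ has degree at most one.*

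*Proof.* By (∗), $\sigma$ maps $(g,s)$ to $(g+R(s),s+\delta)$, with $R$ polynomial and $\delta$ constant. So $\sigma^n$ leads to $(g+\sum_{j<n}R(s+j\delta),\ s+n\delta)$, and the sum is a polynomial in $s$ and $n$. With single-headed propagation rules every $q_t$ is constant, and hence so is $R$. ∎

### 4.2 Exhausting counters

Let $\Gamma$ be a finite strongly connected multigraph with a base vertex and at least one edge. Let $E$ be a finite set, and give each edge $e$ an *effect* $\Delta e\in\mathbb Z^E$. We extend $\Delta$ linearly to walks and to real weightings of the edges.

A *tour* is a closed walk from the base vertex which uses every edge. A *weight* is a non-zero $w\in\mathbb N^E$ with $w\cdot\Delta\gamma\le0$ for every cycle $\gamma$. The next lemma says that some weight can always be brought down to a constant by iterating finitely many fixed tours.

**Lemma 4.2.** *Suppose that no tour has effect $\ge0$. Then there are tours $\tau_1,\dots,\tau_m$, a finite set $W$ of weights and a constant $\kappa$ with the following property. For every $y\in\mathbb N^E$ there are $n\in\mathbb N^m$ and $w\in W$ such that*

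1. *$y+\sum_i n'_i\,\Delta\tau_i\ge0$ for all $n'\in\mathbb N^m$ with $n'\le n$;*
2. *$w\cdot\big(y+\sum_i n_i\,\Delta\tau_i\big)\le\kappa$.*

*Proof.* We use standard facts on rational polyhedral cones [Schrijver 1986]. Let $\mathcal C$ be the cone of non-negative circulations on $\Gamma$, which is generated by the simple cycles. We identify a closed walk with its vector of edge counts. By Euler's theorem, an integer circulation which is positive on every edge is a tour.

Let $\mathcal V$ be the cone of those $v\in\mathbb R^E$ such that $v+\Delta\varphi\ge0$ for some $\varphi\in\mathcal C$. It is generated by the unit vectors and the vectors $-\Delta\gamma$, for $\gamma$ a simple cycle. Its dual cone is therefore generated by a finite set $W$ of weights. By Farkas' lemma,

$$v\in\mathcal V\iff w\cdot v\ge0\ \text{ for all }w\in W .$$

By Carathéodory's theorem, each $v\in\mathcal V$ is a non-negative combination of linearly independent generators. So the witness $\varphi$ can be chosen with $\|\varphi\|_\infty\le L_0\|v\|_\infty$ for a constant $L_0$, and rational if $v$ is rational.

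Fix a tour $\tau$. Suppose that $w\cdot\Delta\tau=0$ for all $w\in W$. Then $\Delta(\tau+\varphi)\ge0$ for some rational $\varphi\in\mathcal C$, and a multiple of $\tau+\varphi$ is a tour with effect $\ge0$, which is excluded. So $W'=\{w\in W: w\cdot\Delta\tau<0\}$ is non-empty. Put $L_1=\max_{w\in W}(-w\cdot\Delta\tau)$.

Given $y$, let

$$\lambda=\min_{w\in W'}\frac{w\cdot y}{-w\cdot\Delta\tau},$$

and let $w_0$ attain the minimum. Define $y'$ by $y'_j=\min(y_j,L_1\lambda)$. For each $w\in W$, either $y'=y$ on the support of $w$, or $w\cdot y'\ge L_1\lambda$. In both cases $w\cdot(y'+\lambda\Delta\tau)\ge0$.

Thus $y'+\lambda\Delta\tau\in\mathcal V$, with a witness $\varphi'$ whose norm is at most a constant times $\lambda$. The circulation $\varphi=\lambda\tau+\varphi'$ satisfies

$$y+\Delta\varphi\ge0,\qquad w_0\cdot(y+\Delta\varphi)\le0,\qquad \lambda\le\varphi_e\le L\lambda\ \text{ for all edges }e,$$

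where the integer $L$ does not depend on $y$.

For each closed orthant $O$ of $\mathbb R^E$ consider the rational polyhedral cone

$$\mathcal C_O=\{\psi\in\mathcal C:\ \Delta\psi\in O,\ \ \psi_e\le L\psi_{e'}\text{ for all edges }e,e'\}.$$

It is generated by finitely many non-zero integer vectors. These are positive on every edge, so they are tours. Let $\tau_1,\dots,\tau_m$ list these generators for all the orthants.

Our $\varphi$ lies in some $\mathcal C_O$. Write $\varphi=\sum_i\lambda_i\tau_i$, with $\lambda_i\ge0$, using only generators of that cone, and put $n_i=\lfloor\lambda_i\rfloor$. All the effects used lie in one orthant. Hence, for $n'\le n$, each coordinate of $y+\sum_i n'_i\Delta\tau_i$ lies between the corresponding coordinates of $y$ and $y+\Delta\varphi$. This proves (1). Finally, (2) holds for $w_0$ with $\kappa=\max_{w\in W}\sum_i|w\cdot\Delta\tau_i|$. ∎

### 4.3 Selecting an answer

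In the next proof an ultrafilter plays the role of a single generic input, on which each counter is either a constant or arbitrarily large. We reach a situation in which a maximal number of counters can always be made large again. Lemma 4.2 then exhausts one of them permanently, which is a contradiction.

**Theorem 4.3.** *Let $P$ be a terminating propositional program. There is a tuple $\alpha=(\alpha_a)_{a\in A}$ of piecewise polynomial functions such that $\alpha(x)\in\mathcal{QA}_P(G_x)$ for all $x$. If all propagation rules of $P$ are single-headed, $\alpha$ can be chosen semilinear.*

*Proof.* Let $z^0(x)=(G_x,0)$. Call a region $D$ *solved* if there is a tuple $z$ of piecewise polynomial functions such that, for every $x\in D$, $z(x)$ is a dead state reachable from $z^0(x)$. The empty region is solved, and so are subregions and finite unions of solved regions. We must show that $\mathbb N^k$ is solved.

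Suppose it is not. Then the Boolean algebra of regions has an ultrafilter $\mathcal U$ which contains no solved region. We say that a property holds *almost everywhere* (a.e.) if it holds on some member of $\mathcal U$.

A *family* is a tuple $z$ of piecewise polynomial functions such that $z(x)$ is a state a.e. Its values outside a member of $\mathcal U$ are irrelevant. We write $z\leadsto z'$ if $z'(x)$ is reachable from $z(x)$ a.e. This relation is reflexive and transitive. By Lemma 4.1, if $n$ is piecewise polynomial and $\sigma^{n(x)}$ is executable from $z(x)$ a.e., then the resulting states form a family.

A coordinate $z_i$ is *large* if, for every $N$, we have $z_i\ge N$ a.e. Since $\mathcal U$ is an ultrafilter, a coordinate which is not large is a.e. equal to one constant.

Let the *rank* of $z$ be the greatest number of large coordinates of a family $z'$ with $z\leadsto z'$. Rank does not increase along $\leadsto$. Among the families reachable from $z^0$ take one of least rank, and then pass to a family $z$ which has that many large coordinates. Let $J$ be the set of these coordinates and $I$ its complement. Then:

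- **(R1)** No family reachable from $z$ has more than $|J|$ large coordinates.
- **(R2)** From every family reachable from $z$ one can reach a family with $|J|$ large coordinates.

We write states as $(c,y)\in\mathbb N^I\times\mathbb N^J$ and call $c$ the *control*. The control of $z$ is a.e. a constant $c_0$.

*Step 1: the control graph.* Fix $c$, a move $t$ and a coordinate $i$. Substitute $c$ in the expression (∗) for $q_{t,i}$ and discard the products which vanish. We say that $(c,t)$ *floods* $i$ if some remaining product involves a coordinate of $J$.

If $(c,t)$ floods $i$, then $q_{t,i}(c,y)\ge\mu$ whenever all store coordinates in $J$ are at least $\mu\ge\eta$. Otherwise $q_{t,i}(c,y)=q_{t,i}(c,0)$ for all $y$.

The *control graph* has vertex set $\mathbb N^I$. For each $c$ and $t$ with $c\ge u_t|_I$, it has an edge $(c,t)$ from $c$ to $c-u_t|_I+q_t(c,0)|_I$.

No edge reachable from $c_0$ floods a coordinate of $I$. Otherwise, take a shortest path ending in such an edge. Its moves are executable from $z$ a.e., because they consume only a bounded amount of the large coordinates. The resulting family has $J$ and one more coordinate large, contrary to (R1).

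Consequently, in every execution from a state with control $c_0$, the control follows the graph.

*Step 2: only finitely many controls are reachable from $c_0$.* Otherwise, by the lemmas of König and Dickson, there is a path $\sigma$ from a reachable control $c$ to $c+\delta$, with $\delta\ge0$ and $\delta\neq0$. Following a path from $c_0$ to $c$ gives a family $z'$ with control $c$ and with $J$ large.

Let $M$ be the sum of all entries of the vectors $u_t$ along $\sigma$. Consider any state with control at least $c+j\delta$, where $j\in\mathbb N$, and with $J$-coordinates at least $M$. By monotonicity of the $q_t$, the sequence $\sigma$ is executable from it and leads to a control at least $c+(j+1)\delta$.

If $J=\emptyset$, this gives an infinite execution, which is excluded. Otherwise put $n=\lfloor\min_{i\in J}z'_i/(2M)\rfloor$, a large piecewise polynomial function. Then $\sigma^n$ is executable from $z'$ a.e. It leaves at least half of each coordinate in $J$, and it makes the coordinates in the support of $\delta$ large. This contradicts (R1).

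*Step 3: a bottom component.* Follow a path from $c_0$ into a strongly connected component $\Gamma$ which no edge leaves. We rename the resulting family $z$ and its control $c_0$, and take $c_0$ as base vertex. The coordinates in $J$ are still large, and (R1) and (R2) still hold.

If $\Gamma$ has no edge, then $z(x)$ is dead a.e., so $\mathcal U$ contains a solved region. Hence $\Gamma$ has an edge.

Let $F\subseteq J$ be the set of coordinates flooded by some edge of $\Gamma$, and let $E=J\setminus F$. Each edge $e$ of $\Gamma$ changes the coordinates in $E$ by a constant vector $\Delta e$.

For a tour $\tau$, let $M$ be the sum of all entries of the vectors $u_t$ along $\tau$, and put $\theta_\tau=2M+\eta$. We have:

(†) From a state with control $c_0$ and all $J$-coordinates at least $\theta_\tau$, the tour $\tau$ is executable. It changes the coordinates in $E$ by $\Delta\tau$, and its net effect on each coordinate in $F$ is non-negative.

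Indeed, all $J$-coordinates remain at least $M+\eta$ during the tour. So each coordinate in $F$ gains at least $M$ at an edge which floods it, and it loses at most $M$ altogether.

By (†), a tour with $\Delta\tau\ge0$ could be repeated forever from $z(x)$ for almost every $x$. Since $P$ terminates there is no such tour, and Lemma 4.2 applies to $\Gamma$.

*Step 4: exhaustion.* Take $\tau_1,\dots,\tau_m$, $W$ and $\kappa$ from the lemma, and let $\theta\ge\theta_{\tau_i}$ for all $i$. Conditions (1) and (2) are expressible in Presburger arithmetic. Hence the lexicographically least suitable $n$ is a semilinear function of $y$. Substituting $y=z|_E-(\theta,\dots,\theta)$, which is non-negative a.e., we obtain piecewise polynomial functions $n_1,\dots,n_m$.

By (1) and (†), the sequence $\tau_1^{n_1}\cdots\tau_m^{n_m}$ is executable from $z$ a.e., since all $J$-coordinates are at least $\theta$ before each tour. It leads to a family $z'$ with control $c_0$. By (2) and the finiteness of $W$, there is a single $w\in W$ such that

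$$w\cdot z'|_E\le\kappa+\theta\|w\|_1\quad\text{a.e.}$$

Every execution from $z'(x)$ follows a walk in $\Gamma$. A walk decomposes into cycles and one simple path, so it increases the $w$-weighted sum of the coordinates in $E$ by at most a constant. Therefore no family reachable from $z'$ has a large coordinate in $I$ or in the support of $w$. That support is a non-empty subset of $J$, and this contradicts (R2).

If all propagation rules are single-headed, Lemma 4.1 gives maps of degree at most one. The same proof then applies with linear regions and semilinear functions throughout. ∎

Theorems 3.3 and 4.3 give the announced characterization.

**Corollary 4.4.** *A function $f:\mathbb N^k\to\mathbb N$ is computed by a terminating propositional CHR program if and only if it is piecewise polynomial, and in that case two heads suffice. It is computed by such a program with only single-headed propagation rules if and only if it is semilinear.*

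For $k=1$ every region is ultimately periodic. Hence no terminating propositional program recognizes the primes or the squares, and none computes $2^x$ or $\lfloor\sqrt x\rfloor$.

The selection theorem also bounds the length of shortest computations.

**Corollary 4.5.** *If $P$ is a terminating propositional program, then each $G_x$ reaches a final configuration by some computation whose number of rule applications is polynomially bounded in $x$.*

*Proof.* Add a fresh atom to the body of every rule, so that its multiplicity in an answer counts the rule applications. The program still terminates, and Theorem 4.3 applies. ∎

**Example 4.6.** Termination cannot be replaced by the existence of a unique answer. Consider the program

$$\begin{array}{lll}
start\Leftrightarrow start,y,y',out,u,u\quad & start\Leftrightarrow start,d,v\quad & start\Leftrightarrow start,v\\
start\Leftrightarrow true & y,y'\Rightarrow d & in_1,d\Leftrightarrow true\\
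u,v\Leftrightarrow true & a\Leftrightarrow a\ \text{ for }a\in\{in_1,d,u,v\}.
\end{array}$$

If the first three rules are used $n$, $r$ and $r'$ times, a final configuration can be reached exactly when $x=n^2+r$ and $r+r'=2n$. So $G_x$ has exactly one qualified answer, and it contains $\lfloor\sqrt x\rfloor$ copies of $out$.

## 5. The hierarchy of languages

In this section CT is Clark's equality theory of finite terms, over a signature containing a constant and a binary function symbol. Thus lists, numerals and tags can be represented. Built-ins are conjunctions of equations, and the variables of a guard occur in the head. Source programs and goals take their predicates from a fixed finite set $\Pi$, while target programs may use others.

**Definition 5.1** [Di Giusto et al. 2012]. An *acceptable encoding for qualified answers* consists of a map $[\![\cdot]\!]$ on programs and a map $[\![\cdot]\!]_g$ on goals, over the same theory CT. The goal map leaves built-ins unchanged and satisfies $[\![G,G']\!]_g=[\![G]\!]_g,[\![G']\!]_g$. For all source programs $P$ and goals $G$ it is required that

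$$\mathcal{QA}_P(G)=\mathcal{QA}_{[\![P]\!]}([\![G]\!]_g).$$

Without a history, a store is final for a CHR$_n$ program as soon as all its parts with at most $n$ atoms are final. This is what separates CHR$_{n+1}$ from CHR$_n$ in that paper. With a history, two final stores which were computed separately can activate each other when put together. We exploit this fact.

### 5.1 Encoding CHR into CHR$_2$

We may assume that source rules have no guards. A rule with an unsatisfiable guard is dropped. Otherwise a most general unifier of the guard is applied to the head and the body. A tuple then matches a head exactly when, after solving the built-in store, it is an instance of that head. Matches persist when consistent equations are added.

The *probes* of a program $P$ are the subsequences of length one or two of its heads, together with the pairs $p(\bar X),q(\bar Y)$, where $p,q\in\Pi$ and all variables are distinct. A *fact* of a configuration is a probe together with a tuple of distinct stored atoms which matches it.

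**Lemma 5.2.** *Any two distinct stored atoms occur together in a fact. Moreover, the set of facts effectively determines all matches of the rules of $P$.*

*Proof.* The first claim follows from the probes $p(\bar X),q(\bar Y)$. For the second, a substitution which maps a head atom to a given atom is unique on the variables of that head atom. Substitutions which agree pairwise have a common extension. So a tuple matches a head if and only if each subtuple of length one or two matches the corresponding probe. ∎

**Theorem 5.3.** *Under the assumptions of this section and the semantics with history, there is an acceptable encoding for qualified answers of CHR into CHR$_2$.*

*Proof.* For an atom $a$, let $\hat a$ be the term formed by a tag for its predicate and its arguments. Put $[\![a]\!]_g=box(\mathit{leaf}(\hat a))$. The program $Q=[\![P]\!]$ contains the rules

$$\begin{array}{ll}
box(X),box(Y)\Leftrightarrow box(node(X,Y))\qquad & box(X)\Leftrightarrow run(X)\\
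H\Rightarrow tick\quad\text{for each probe }H & tick,credit\Leftrightarrow true\\
tick\Leftrightarrow tick & credit\Leftrightarrow credit .
\end{array}$$

An atom $run(X)$ starts a sequential *process*, which does the following.

1. It lists and numbers the coded atoms in $X$, and sets up an empty private history.
2. Any number of times, it chooses a rule of $P$ and a tuple of distinct list entries. For a propagation rule, this choice must not be in the private history. It waits until the tuple matches the head, posts the equations of the body, and updates the list and the private history as $P$ would.
3. It chooses a set $\Psi$ of pairs, each made of a probe and a tuple of distinct list entries, and waits until each tuple matches its probe. Using Lemma 5.2, it checks that no rule of $P$ would be applicable, given the private history, if $\Psi$ were the set of all facts. If the check fails, it blocks.
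4. It posts the listed atoms in decoded form, together with $|\Psi|$ copies of $credit$, and disappears.

A process only computes on ground data, moves subterms, matches finitely many fixed patterns and posts constraints. It is therefore implemented by single-headed simplification rules with one control predicate per instruction, as counter machines are in [Di Giusto et al. 2012].

In particular, the matching and posting in item 2 are done by one rule $c(\hat H,Z)\Leftrightarrow e,c'(\hat B,Z)$. Here $\hat H$ and $\hat B$ list the codes of the head and body atoms, $e$ consists of the equations of the body, and $Z$ carries the remaining data.

For every control predicate $c$ we also add the idle rule $c(\bar X)\Leftrightarrow c(\bar X)$. Thus $Q$ is in CHR$_2$.

*Every answer of $P$ is an answer of $Q$.* Take a computation of $P$ from $G$ to a final configuration. If $G$ contains no atom there is nothing to prove. Otherwise, merge all the boxes and let the single process repeat the rule applications of that computation, solving the equations as they arise. Choose as $\Psi$ the set of all facts of the final configuration. The check succeeds, and the posted atoms generate exactly $|\Psi|$ ticks, which cancel the credits. The result is final and gives the same answer.

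*Every answer of $Q$ is an answer of $P$.* Take a computation of $Q$ from $[\![G]\!]_g$ to a final configuration. It determines a computation of $P$ from $G$, as follows. We introduce each atom as soon as it appears. We solve each equation of $G$ or of a body when $Q$ does. We apply a rule whenever a process does so in item 2.

This computation is legal, because different processes hold disjoint sets of atoms and never exchange them. Its history is the union of the private histories. The two built-in stores agree, up to the variables used for passing parameters.

The final configuration of $Q$ contains no box, control atom, tick or credit, since each of these enables a rule. So every process has completed item 4, the goal of $P$ is empty, and the two stores coincide. It remains to show that the configuration of $P$ is final. This is clear if the store is empty, so assume that it is not.

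Atoms with predicates in $\Pi$ are never removed by $Q$, and matches persist. By finality, each fact of the last configuration has fired its probe exactly once. Hence the number of ticks produced by the probes is exactly the number of these facts.

The sets $\Psi$ chosen by the processes are pairwise disjoint sets of such facts, and their sizes add up to the number of credits posted. Ticks and credits disappear only in pairs, and none is left. It follows that every fact belongs to the set $\Psi$ of some process.

By the first part of Lemma 5.2, a single process has then posted all the atoms. Its set $\Psi$ is the set of all facts. Its check in item 3 therefore shows that no rule of $P$ is applicable. ∎

So, for $n\ge2$, the separation for qualified answers in Section 5 of [Di Giusto et al. 2012] does not extend to the semantics with history. Their theorem for the semantics without history is not affected.

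### 5.2 Separating CHR$_{n+1}$ and CHR$_n$ by safe encodings

The encoding above disposes of wrong choices by diverging. The same proof works if the bodies of the idle rules are replaced by an inconsistent equation, so that wrong choices fail. We now show that one of these two devices is necessary.

Call an encoding *safe* if, whenever $G$ has neither infinite nor failed computations in $P$, the same is true of $[\![G]\!]_g$ in $[\![P]\!]$.

**Theorem 5.4.** *Let $n\ge1$, and let $\Pi$ contain $n+2$ nullary predicates. Under the assumptions of this section and the semantics with history, there is no safe acceptable encoding for qualified answers of CHR$_{n+1}$ into CHR$_n$.*

*Proof.* We use the witness of Di Giusto et al., the program $P$ consisting of the rule $h_0,\dots,h_n\Leftrightarrow done$. Suppose that a safe encoding exists, and let $Q=[\![P]\!]$. For a non-empty $S\subseteq N=\{0,\dots,n\}$, let $h_S$ be the goal formed by the atoms $h_i$ with $i\in S$.

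For a downward closed family $\mathcal K$ of subsets of $S$, let $C(S,\mathcal K)$ be the configuration of $Q$ with empty goal and store $h_S$, whose history contains exactly those matches of propagation rules whose set of indices is in $\mathcal K$. We disregard history entries which mention removed atoms. We also disregard the built-in store, which is consistent and cannot affect nullary atoms. Let $\partial S$ be $C(S,\mathcal K)$ with $\mathcal K$ the family of proper subsets of $S$.

If $S\ne N$, the only answer of $h_S$ in $P$ is $h_S$ itself. By safety, every maximal computation of $[\![h_S]\!]_g$ therefore ends in $C(S,2^S)$, and this configuration is final. Such a computation leaves the variables of the goal, if any, unconstrained.

We claim that $\partial S$ is reachable from $[\![h_S]\!]_g$ for every $S\subseteq N$ with $|S|\ge2$. The proof is by induction on $|S|$.

Running the goals $[\![h_i]\!]_g$, for $i\in S$, one after the other, we reach $C(S,\mathcal K)$, where $\mathcal K$ consists of the sets of size at most one. Suppose that some proper subset of $S$ is missing from $\mathcal K$, and choose a minimal one, $R$. Then $|R|\ge2$, and the part of the configuration indexed by $R$ is $\partial R$. By induction $\partial R$ is reachable from $[\![h_R]\!]_g$, so it has a computation to $C(R,2^R)$.

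Perform this computation inside the larger configuration. It may replace some of the atoms indexed by $R$ with fresh copies. The result is $C(S,\mathcal K')$, where

$$\mathcal K'=2^R\ \cup\ \{R'\in\mathcal K:\text{ no atom indexed by }R'\text{ was replaced}\}.$$

This family is downward closed, contains all singletons and does not contain $S$. So the step can be repeated.

A step with an empty computation strictly enlarges $\mathcal K$. Infinitely many steps would therefore give an infinite computation of $[\![h_S]\!]_g$, which safety excludes. So the repetition stops, and it stops at $\partial S$. This proves the claim.

In particular $\partial N$ is reachable from $[\![h_N]\!]_g$. A rule of $Q$ involves at most $n$ atoms, hence only a part $C(S,2^S)$ of $\partial N$ with $S\neq N$, and that part is final. So $\partial N$ is final, and $h_N$ is a qualified answer in $Q$. But the only answer of $h_N$ in $P$ is $done$, a contradiction. ∎

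## 6. Conclusions and Related works

With a history, the number of applications of a multi-headed propagation rule is a computational resource. For terminating propositional programs it raises the computable functions from the semilinear ones to exactly the piecewise polynomial ones. For programs over finite terms it allows two heads to reproduce the qualified answers of any number of heads, necessarily at the price of added divergence or failure.

The notion of encoding and the witness program of Section 5 come from Di Giusto et al. [2012]. Betz [2007] related propositional CHR to Petri nets. Sneyers [2008] showed that it is not Turing complete under the abstract semantics, although it is under the refined one. Gabbrielli et al. [2010] proved decidability results for fragments without function symbols. Betz et al. [2010] observed that configurations which differ only in their history can behave differently, and proposed a semantics which avoids it. To our knowledge, the functions computed with a history had not been characterized.

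The closest results concern population protocols and chemical reaction networks. Angluin et al. [2006] proved that stably computable predicates are semilinear, and Chen et al. [2014] extended this to functions. Doty and Heckmann [2024] studied networks all of whose executions are finite. The semilinear half of Corollary 4.4 is essentially contained in these works. Theorem 3.3 borrows from Chen et al. the representation of values as differences and the switch between pieces. What is new is the polynomial characterization, with the selection theorem behind it. The theorem of Angluin et al. relies on an additive reachability relation, and our moves are not additive, since their effect depends on the other atoms present.

The counter system of Section 4 is a kind of Petri net with polynomial output arcs, as studied by Dufourd et al. [1998]. Step 2 of Theorem 4.3 is a pumping argument in the style of Karp and Miller [1969]. The duality between circulations and linear ranking functions is standard for vector addition systems [Brázdil et al. 2018], and so is the description of runs by finitely many iterated cycles [Leroux 2013]. Certifying negative information by an exact count, as in Theorem 5.3, is the idea of Immerman [1988] and Szelepcsényi [1988].

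Two questions remain. The proof of Theorem 4.3 is not effective, and we do not know whether $\alpha$ can be computed from $P$. Also, Lemma 5.2 depends on the pairwise nature of term matching, so other constraint theories may give a different hierarchy.
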